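\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\NNR}{N_{\rm NR}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\gmax}{\gamma_{\rm max}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Power Control and Scheduling under Hard Deadlines: A Worst-Case Throughput Guarantee That Is Optimal up to One Packet of Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fading downlink in which real-time (RT) users with one-slot deadlines share a power-limited base station with non-real-time (NRT) users. Ewaisha and Tepedelenlio\u{g}lu gave an algorithm for this system whose bound on the throughput loss grows linearly with the number of users $N$, and whose worst-case complexity is exponential. We assume that slots are i.i.d., gains are bounded and the constraints are feasible. Our algorithm meets the long-run constraints and, for every $N$, loses at most a fraction $\ell\leq (L+s)/(2B)$ of the optimal expected NRT throughput. Here $L$ is the packet length, $s$ bounds the bits carried by a slot, $B$ is the admission threshold and $\ell$ is an explicit ruin probability. No algorithm whose buffers are one packet smaller has a better worst-case guarantee. If the NRT arrival rates exceed the optimal service rates by a given factor, the loss is exponentially small in $B$ and is optimal in the same sense. Slot $k$ takes $O(N\log N+f(k))$ real operations in the worst case, where $f$ may tend to infinity arbitrarily slowly at the price of slower convergence. Unless ${\rm NP}\subseteq{\rm P/poly}$, time and memory polynomial in $N$ alone do not suffice for all feasible systems.
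\end{abstract}

\section{Introduction}
A base station that carries live audio or video must deliver most packets before they expire. The time and energy that remain can be spent on data that is able to wait. A scheduler for such a system should waste little of this remainder, use small buffers, and reach each decision quickly even when there are many users.

Scheduling with deadlines and delivery ratios was formulated in \cite{HBK}. In \cite{HK} the authors allow fading and rate adaptation, and solve a knapsack problem in each frame. Mixtures of real-time (RT) and non-real-time (NRT) traffic are treated in \cite{JS}. Power control is added in \cite{ETonoff} for on-off channels.

The closest work is that of Ewaisha and Tepedelenlio\u{g}lu on continuous fading \cite{ET}, extended in \cite{ETlong}. Their Lambert-Strict algorithm admits an NRT packet when its queue holds fewer than $B$ bits. By \cite[Theorem 4]{ET}, it meets all constraints whenever they are feasible, and it comes within
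\begin{equation}
\frac{C_1}{LB},\qquad C_1=\sum_{i\in\sNR}(q_i^2+1)+\Pmax^2+\Pavg^2+\NNR\left(L^2+T^2\Rmax^2\right),
\label{old}
\end{equation}
packets per slot of the optimal throughput, in the notation of Section \ref{Model}. This bound grows with the number of users. The algorithm may also evaluate all $2^{\NR}$ sets of RT users in one slot, and its close-to-linear average complexity is supported by simulation only.

A loss of order $1/B$ is typical of drift-plus-penalty methods \cite{NeelyBook}. Faster decay, including exponential decay, is known for related networks under slackness or regularity conditions \cite{NeelyFast,NeelyEnergy,SN}. Those results give orders of growth with system-dependent constants. We ask for the best guarantee at each finite buffer size, including for systems whose RT constraints leave no slack. Our contributions, for i.i.d.\ slots and bounded gains, are the following.
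\begin{itemize}
\item We replace \eqref{old} by a relative loss that does not depend on the number of users (Theorem \ref{Main}). For every feasible system and every $B>0$, the resulting bound is at least $\NNR$ times smaller than \eqref{old}. In heavy traffic with a given margin, it decays exponentially in $B$. One policy can attain both bounds (Theorem \ref{Untuned}).
\item We show that, in the worst case over systems, these guarantees are optimal for every $B$ up to one packet of buffer space (Theorem \ref{Converse}).
\item We attain them with $O(N\log N+f(k))$ real operations in slot $k$, for every channel realization and any prescribed nondecreasing unbounded $f\geq1$. Unless ${\rm NP}\subseteq{\rm P/poly}$, no scheduler whose time and memory are polynomial in $N$ alone meets all feasible RT constraints (Theorem \ref{Hard}).
\end{itemize}

The main new step is to weight each NRT queue by a gambler's-ruin probability, so that a single identity yields both the guarantee and its converse. The other tools are borrowed. Value functions serve as scheduling potentials in \cite{Meyn}, and the link between finite queues and ruin problems is classical \cite{Siegmund}. Multiplicative prices are used for online resource allocation in \cite{DJSW}, and exponential potentials avoid slackness assumptions in \cite{SV}. Our per-slot solver adapts knapsack rounding \cite{Lawler}, geometric grouping \cite{KK} and merging along a tree \cite{Chan}. Hardness of scheduling under a circuit assumption appears, for a different model, in \cite{STT}.

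Sections \ref{Model} and \ref{Formulation} describe the model and the problem. Section \ref{Proposed} develops the algorithm and proves its guarantees. Section \ref{Results} gives the converse results and a numerical comparison, and Section \ref{Conclusion} concludes.

\section{System Model}
\label{Model}
We use the model of \cite{ET}. A base station (BS) serves $N$ users over one frequency channel in slots of $T$ seconds. The RT users form the set $\sNR=\{1,\dots,\NR\}$, and the other $\NNR\geq1$ users form the NRT set $\sNNR$. At the start of slot $k$ the BS observes each user's power gain $\gamma_i(k)\in[0,\gmax]$ and arrival indicator $a_i(k)\in\{0,1\}$. The vector of all gains and arrivals is i.i.d.\ over slots. Its law is otherwise arbitrary, so the gains need not have densities or be independent across users. Logarithms are natural and, as in \cite{ET}, the unit of data is called a bit.

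\subsection{Packet Arrival Model}
Every packet has $L$ bits, and $\lambda_i\triangleq\E[a_i(k)]$. An RT packet expires at the end of the slot in which it arrives. RT user $i$ requires a fraction $q_i\in[0,1]$ of its packets to be delivered.

For an NRT user the BS makes an admission decision $r_i(k)\in\{0,1\}$ with $r_i(k)\leq a_i(k)$. If the user is offered $b_i(k)$ bits of service, its queue evolves as
\begin{equation}
Q_i(k+1)=\left(Q_i(k)+Lr_i(k)-b_i(k)\right)^+,\qquad Q_i(1)=0,
\label{queue}
\end{equation}
and it receives $d_i(k)\triangleq\min\{b_i(k),Q_i(k)+Lr_i(k)\}$ bits. Unlike \cite{ET}, we do not assume that a scheduled user has enough data to fill its allocation.

\subsection{Service Model}
An \emph{action} consists of a set $\sS(k)$ of RT users that have a packet, powers $P_i(k)\in[0,\Pmax]$, and durations $\mu_i(k)\geq0$ that sum to $T$. User $i$ is offered
\[
b_i(k)=\mu_i(k)\log\left(1+P_i(k)\gamma_i(k)\right)
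\]
bits. We require $b_i(k)=L$ for $i\in\sS(k)$, and $\mu_i(k)=0$ for the other RT users. Let $\one_i(k)$ indicate that $i\in\sS(k)$, and let $\pi(k)\triangleq\sum_iP_i(k)\mu_i(k)/T$ be the mean power in slot $k$.

Put $\Rmax\triangleq\log(1+\Pmax\gmax)$; this is the constant of \cite{ET} when gains are normalized to $\gmax=1$. Throughout, $s$ is a fixed number with $s\geq T\Rmax$, so a slot carries at most $s$ bits.

\section{Problem Formulation}
\label{Formulation}
A policy chooses actions and admissions from present and past observations, possibly at random. The problem is
\begin{align}
\text{maximize}\quad&\overline R\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i\in\sNNR}\E[d_i(k)],\label{prob}\\
\text{subject to}\quad&\limsup_{k\to\infty}\E[Q_i(k)]<\infty,\qquad i\in\sNNR,\label{stab}\\
&\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[\one_i(k)]\geq\lambda_iq_i,\qquad i\in\sNR,\label{qos}\\
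&\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[\pi(k)]\leq\Pavg.\label{pow}
\end{align}
As is usual in drift arguments, averages are taken in expectation and the lower limit in \eqref{prob} follows the sum over users. We count delivered bits only. Let $R^*$ be the supremum of $\overline R$, with no limit on buffer size. We may assume $\Pavg\leq\Pmax$.

Consider all randomized rules that map the gains and arrivals of one slot to an action. Let $\mathcal C$ be the closure of the set of their mean vectors $\left((\E\one_i)_{i\in\sNR},\E\pi,(\E b_i)_{i\in\sNNR}\right)$. It is compact and convex. Let $\Lambda$ be the set of vectors $\beta\geq0$ for which some $(u,p,b)\in\mathcal C$ has $u_i\geq\lambda_iq_i$ for all $i\in\sNR$, $p\leq\Pavg$ and $b\geq\beta$. For $\theta\geq1$ define
\begin{equation}
R^*_\theta\triangleq\max\Big\{\sum_{i\in\sNNR}\beta_i:\ \beta\in\Lambda,\ \theta\beta_i\leq\lambda_iL\text{ for all }i\in\sNNR\Big\}.
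\label{Rtheta}
\end{equation}
The following fact is standard \cite{NeelyBook}.

\begin{lma}
\label{Region}
If the problem is feasible, then $0\in\Lambda$ and $R^*\leq R_1^*$.
\end{lma}
\begin{proof}
Take a feasible policy. The past is independent of the current gains and arrivals, so the mean vector of each slot lies in $\mathcal C$, and so do the time averages of these vectors. Pass to a subsequence along which these averages converge, and along which the averages of $(\E[d_i(k)])_i$ converge to some $\beta$. By \eqref{qos}, \eqref{pow} and $d_i\leq b_i$, both $\beta$ and $0$ lie in $\Lambda$. A user cannot receive more than has arrived, so $\beta_i\leq\lambda_iL$. Hence $\overline R\leq\sum_i\beta_i\leq R_1^*$.
\end{proof}

Theorem \ref{Main} will show that $R^*=R_1^*$. We say that a feasible system has \emph{margin} $\theta$ if $R^*_\theta=R_1^*$. This means that the NRT arrival rates are at least $\theta$ times some optimal vector of service rates. Every feasible system has margin $1$. By \emph{heavy traffic} we mean a margin $\theta>1$.

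\section{Proposed Algorithm}
\label{Proposed}
The algorithm has three parameters: a threshold $B>0$, a number $\theta\geq1$, and accuracies $\frac12\geq\eps_1\geq\eps_2\geq\dots>0$. It does not use the statistics of the gains or arrivals. We derive it in four steps: i) Section \ref{Decouple} attaches a price to each average constraint. ii) Section \ref{Lyap} constructs the NRT weights and bounds the drift. iii) Section \ref{PerSlot} solves the per-slot problem to the accuracy that this bound needs. iv) Section \ref{Guarantees} combines these parts.

\subsection{Problem Decoupling Across Time Slots}
\label{Decouple}
Give the power constraint the index $0$, and define
\[
g_0(k)\triangleq\frac{\pi(k)-\Pavg}{\Pmax},\qquad g_i(k)\triangleq(1-\eps_k)q_ia_i(k)-\one_i(k),\quad i\in\sNR.
\]
These numbers lie in $[-1,1]$. The factor $1-\eps_k$ will absorb the error of the per-slot solver. For $i\in\{0\}\cup\sNR$ we keep a multiplicative virtual queue
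\begin{equation}
Y_i(k+1)=Y_i(k)\left(1+\eps_kg_i(k)\right)+\frac1{N(k+1)^2},\qquad Y_i(1)=\frac1N.
\label{VQ}
\end{equation}
The next lemma bounds the violation of a constraint by the logarithm of its virtual queue.

\begin{lma}
\label{Window}
On every sample path, for $1\leq k_1\leq k_2\leq K$,
\[
\sum_{k=k_1}^{k_2}g_i(k)\leq\sum_{k=k_1}^{k_2}\eps_k+\frac{\log\left(N(K+1)^2Y_i(k_2+1)\right)}{\eps_K},
\]
and the logarithm is nonnegative.
\end{lma}
\begin{proof}
Since $Y_i(k)\geq1/(Nk^2)$, the numbers $u_k=\log(N(K+1)^2Y_i(k))$ are nonnegative for $k\leq K+1$. The inequality $\log(1+z)\geq z-z^2$ for $|z|\leq\frac12$ gives $g_i(k)\leq\eps_k+(u_{k+1}-u_k)/\eps_k$. Since $1/\eps_k$ is nondecreasing, summation by parts bounds the sum of the last terms by $u_{k_2+1}/\eps_{k_2}\leq u_{k_2+1}/\eps_K$.
\end{proof}

\subsection{Applying the Lyapunov Optimization}
\label{Lyap}
Consider the random walk on the real line whose steps are $+L$ with probability $\theta s/(\theta s+L)$ and $-s$ otherwise. Let $h(z)$ be the probability that, started at $z$, it enters $[B,\infty)$ before $(-\infty,0)$. Thus $h=0$ on $(-\infty,0)$ and $h=1$ on $[B,\infty)$. Running two walks with the same steps shows that $h$ is nondecreasing. Define
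\begin{equation}
\Phi(z)\triangleq\int_{-\infty}^zh(t)\,dt,\qquad w(z)\triangleq\frac{\Phi(z)-\Phi(z-s)}{s},\qquad A(z)\triangleq1-\frac{\Phi(z+L)-\Phi(z)}{L}.
\label{weights}
\end{equation}
The function $\Phi$ is convex, nondecreasing and $1$-Lipschitz, and it vanishes on $(-\infty,0]$. Hence $w$ and $A$ take values in $[0,1]$. We use $w(z)$ as the value of offering one bit of service to a queue of length $z$, and $A(z)$ as the value of admitting one bit. The loss in our guarantee is
\begin{equation}
\ell_\theta(B)\triangleq1-w(B).
\label{loss}
\end{equation}
It is the probability that the walk, started uniformly in $[B-s,B]$, falls below $0$ before it reaches $B$. For example, if $s=L$ and $B=nL$ with $n$ an integer, then $\ell_\theta(B)=1/(1+\theta+\dots+\theta^n)$.

\begin{lma}
\label{Identity}
For $z\geq0$,
\begin{equation}
\theta A(z)+w(z)\geq1-\ell_\theta(B),\qquad\text{with equality if }z\leq B.
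\label{key}
\end{equation}
Moreover $A(z)=0$ for $z\geq B$, and for $r\in\{0,1\}$ and $b\in[0,s]$,
\begin{equation}
\Phi\left((z+Lr-b)^+\right)-\Phi(z)\leq Lr\left(1-A(z)\right)-b\,w(z).
\label{step}
\end{equation}
\end{lma}
\begin{proof}
For $0\leq z<B$, conditioning on the first step gives
\[
\theta\,\frac{h(z+L)-h(z)}{L}=\frac{h(z)-h(z-s)}{s}.
\]
So the Lipschitz function $\theta A+w$ has derivative zero almost everywhere on $[0,B]$, and is constant there. For $z\geq B$ we have $A(z)=0$ and $w(z)\geq w(B)$. This proves \eqref{key}.

The positive part in \eqref{step} can be dropped because $\Phi$ vanishes on $(-\infty,0]$. Convexity gives $\Phi(z-b+Lr)-\Phi(z-b)\leq\Phi(z+Lr)-\Phi(z)=Lr(1-A(z))$. It also gives $\Phi(z-b)-\Phi(z)\leq-b\,w(z)$, since $b\leq s$. Adding these proves \eqref{step}.
\end{proof}

\begin{lma}
\label{Size}
For every $B>0$,
\begin{equation}
\frac{L+s}{2B+L+s}\leq\ell_1(B)\leq\frac{L+s}{2B}.
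\label{l1}
\end{equation}
If $\theta>1$ and $\kappa>0$ satisfies $L(e^{\kappa s}-1)\leq\theta s(1-e^{-\kappa L})$, then $\ell_\theta(B)\leq\theta e^{-\kappa B}$. In particular, $\ell_\theta(B)\leq\theta^{1-B/(L+s)}$.
\end{lma}
\begin{proof}
Let $\theta=1$ and $\ell=\ell_1(B)$. By \eqref{key}, $\ell=1-A(z)-w(z)$ on $[0,B]$. Integrating over this interval, and using that $\Phi$ has slope $1$ beyond $B$, gives
\[
B\ell=\frac L2-\frac1L\int_0^L\Phi(z)\,dz+\frac1s\int_{B-s}^B\left(\Phi(B)-\Phi(z)\right)dz.
\]
The first average is nonnegative and the second is at most $s/2$, which proves the upper bound. The identity at $z=0$ and $z=B$ gives $\Phi(L)=L\ell$ and $\Phi(B)-\Phi(B-s)=s(1-\ell)$. By convexity the first average is therefore at most $L\ell/2$, and the second is at least $s(1-\ell)/2$. Hence $2B\ell\geq(L+s)(1-\ell)$, which is the lower bound.

For $\theta>1$, the condition on $\kappa$ makes $e^{-\kappa z}$ a supermartingale along the walk. Optional stopping gives $1-h(z)\leq e^{-\kappa z}$ for all $z$. Averaging over $[B-s,B]$,
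\[
\ell_\theta(B)\leq e^{-\kappa B}\,\frac{e^{\kappa s}-1}{\kappa s}\leq\theta e^{-\kappa B}\,\frac{1-e^{-\kappa L}}{\kappa L}\leq\theta e^{-\kappa B}.
\]
Since $e^t-1\leq te^t$ and $1-e^{-t}\geq te^{-t}$, the choice $\kappa=(\log\theta)/(L+s)$ is allowed.
\end{proof}

Our Lyapunov function is
\[
\mathcal L(k)\triangleq L\sum_{i\in\{0\}\cup\sNR}Y_i(k)+\sum_{i\in\sNNR}\Phi(Q_i(k)).
\]
In slot $k$ define the positive prices $y_i\triangleq L\eps_kY_i(k)$ for $i\in\sNR$ and $x\triangleq L\eps_kY_0(k)/(T\Pmax)$. For an action and $\eps\geq0$ put
\begin{equation}
\Psi_\eps\triangleq(1-\eps)\sum_{i\in\sS}y_i-x\sum_iP_i\mu_i+\sum_{i\in\sNNR}w(Q_i(k))\,b_i.
\label{Psi}
\end{equation}
Call an action \emph{$\eps$-optimal} if its $\Psi_0$ is at least the $\Psi_\eps$ of every action. We keep the admission rule of \cite{ET}:
\begin{equation}
r_i(k)=a_i(k)\ \text{ if }Q_i(k)<B,\qquad r_i(k)=0\ \text{ otherwise}.
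\label{admit}
\end{equation}

\begin{lma}
\label{Drift}
Suppose that the problem is feasible, and that slot $k$ uses \eqref{admit} and an $\eps_k$-optimal action. Then
\[
\E\Big[\mathcal L(k+1)-\mathcal L(k)-L\sum_{i\in\sNNR}r_i(k)\Big]\leq\frac{L}{(k+1)^2}-\left(1-\ell_\theta(B)\right)R^*_\theta.
\]
\end{lma}
\begin{proof}
We condition on the history before slot $k$ and omit the argument $k$. Since $A$ vanishes on $[B,\infty)$, we have $r_iA(Q_i)=a_iA(Q_i)$. There are $\NR+1\leq N$ virtual queues. By \eqref{VQ} and \eqref{step}, the quantity in brackets is at most
\begin{equation}
\frac L{(k+1)^2}+(1-\eps_k)\sum_{i\in\sNR}y_iq_ia_i-xT\Pavg-\Psi_0-L\sum_{i\in\sNNR}a_iA(Q_i),
\label{bracket}
\end{equation}
where $\Psi_0$ belongs to the chosen action. Its conditional mean is at least the mean of $\Psi_{\eps_k}$ under any one-slot rule. The latter is a linear function of the rule's mean vector, so the comparison extends to all of $\mathcal C$. If $\beta$ attains \eqref{Rtheta}, the conditional mean of $\Psi_0$ is therefore at least
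\[
(1-\eps_k)\sum_{i\in\sNR}y_i\lambda_iq_i-xT\Pavg+\sum_{i\in\sNNR}w(Q_i)\beta_i.
\]
Using $\lambda_iL\geq\theta\beta_i$, the conditional mean of \eqref{bracket} is at most $L/(k+1)^2-\sum_i\beta_i\left(w(Q_i)+\theta A(Q_i)\right)$. Now apply \eqref{key}.
\end{proof}

\subsection{Efficient Solution for the Per-Slot Problem}
\label{PerSlot}
We count arithmetic operations on real numbers, comparisons, rounding, table look-ups, and evaluations of $\exp$, $\log$ and the two real branches of the Lambert function, each at unit cost. The Lambert function is also a primitive in \cite{ET}.

The NRT part is solved by water-filling, as in \cite[Lemma 2]{ET}. One second given to NRT user $i$ contributes $w(Q_i)\log(1+P_i\gamma_i)-xP_i$ to \eqref{Psi}. This concave function of $P_i$ is maximized by
\begin{equation}
P_i=\min\left\{\left(\frac{w(Q_i)}{x}-\frac1{\gamma_i}\right)^+,\Pmax\right\}.
\label{water}
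\end{equation}
Let $\psi\geq0$ be the largest of these maxima, attained by user $i^*$. All time not used for RT packets goes to $i^*$. An RT packet sent in $\mu$ seconds at gain $\gamma$ then costs
\[
c(\mu,\gamma)\triangleq\frac{x\mu\,(e^{L/\mu}-1)}{\gamma}+\psi\mu\qquad\text{if }\mu\log(1+\Pmax\gamma)\geq L,
\]
and we set $c=\infty$ otherwise. This cost is positive, convex in $\mu$ and nonincreasing in $\gamma$.

An \emph{RT schedule} $\sigma$ is a set $\sS$ of RT users that have a packet, together with durations of finite cost whose sum is at most $T$. Its value is $V(\sigma)\triangleq\sum_{i\in\sS}\left(y_i-c(\mu_i,\gamma_i)\right)$. The largest $\Psi_\eps$ among actions that extend $\sigma$ is $\psi T+V(\sigma)-\eps\sum_{i\in\sS}y_i$. So $\sigma$ yields an $\eps$-optimal action if
\begin{equation}
V(\sigma)\geq V(\sigma')-\eps\sum_{i\in\sS'}y_i\qquad\text{for every RT schedule $\sigma'$ with user set $\sS'$.}
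\label{goal}
\end{equation}

Put $m\triangleq\lceil11/\eps\rceil$. For $j=1,\dots,m-1$, let $t_j(y,\gamma)$ be the least $\mu$ with $y-c(\mu,\gamma)\geq jy/m$, or $\infty$ if there is none. It can be computed in $O(1)$ operations. Indeed, for $\gamma>0$ and $R=L/\mu$ the condition reads
\[
e^R\leq\alpha R+\alpha',\qquad0<R\leq\log(1+\Pmax\gamma),
\]
where $\alpha=(1-j/m)y\gamma/(xL)$ and $\alpha'=1-\psi\gamma/x$. The first inequality holds between the two numbers $-\alpha'/\alpha-W(-e^{-\alpha'/\alpha}/\alpha)$ given by the real branches $W$ of the Lambert function. It holds nowhere if the argument of $W$ is below $-1/e$.

Algorithm \ref{Group} compresses the RT users into a small number of groups and then chooses one duration for each group.

\begin{algorithm}[ht]
\caption{Grouping Algorithm}
\label{Group}
\begin{algorithmic}[1]
\STATE Round each $y_i$ down to an integer power $\tilde y_i$ of $1+1/m$.
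\STATE Delete the users that have no packet or have $t_1(\tilde y_i,\gamma_i)>T$. If none remains, return the empty schedule.
\STATE Let $\hat y$ be the largest remaining $\tilde y_i$. Delete the users with $\tilde y_i<\hat y/(m^2N)$.
\STATE Users with equal $\tilde y_i$ form a class. In order of decreasing gain, cut each class into $m$ groups of size $1$, then $m$ groups of size $2$, then $m$ of size $4$, and so on. Ignore an incomplete last group.
\STATE For a group with $n$ users, rounded price $y$ and smallest gain $\gamma$, list the (time, value) pairs $(0,0)$ and $(n\,t_j(y,\gamma),\,njy/m)$ for $j=1,\dots,m-1$.
\STATE Place the $D$ groups at the leaves of a binary tree of height at most $H=\max\{1,\lceil\log_2D\rceil\}$. At each internal node, add every pair of one child to every pair of the other. Keep $(0,0)$ and, for each interval of values between consecutive powers of $1+1/(mH)$, one sum of least time.
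\STATE At the root take the most valuable pair with time at most $T$. Trace it back to the groups, and give each user of a selected group the corresponding duration $t_j(y,\gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{Solver}
For all prices and gains and all $\eps\in(0,\frac12]$, Algorithm \ref{Group} returns an RT schedule satisfying \eqref{goal} in $O(N\log(1/\eps)+\eps^{-5})$ operations. The implied constant is absolute.
\end{thm}
\begin{proof}
Let $Z$ be the largest value obtainable by choosing one pair from each list of Step 5 with total time at most $T$. Every such choice defines an RT schedule of at least that value, because true prices and gains are no smaller than those used in the lists.

Fix $\sigma'$ and put $y'=\sum_{i\in\sS'}y_i$. We turn $\sigma'$ into such a choice without increasing its total time.

\emph{Rounding and deletion.} Passing to the rounded prices loses at most $y'/m$. A user of $\sS'$ deleted in Step 2 contributes less than $\tilde y_i/m$, so removing these users loses at most $y'/m$. If no user survives Step 2, this already proves \eqref{goal}. Removing the users deleted in Step 3 loses at most $\hat y/m^2$.

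\emph{Grouping.} Suppose that $n'$ users of some class are now served. Since $c$ is nonincreasing in the gain, we may assume that they are the first $n'$ users of the class. If $n'\leq m$, each is a group by itself and we change nothing.

Otherwise let $G_1,\dots,G_e$ be the groups contained in these $n'$ users. For each $l<e$, pick $|G_l|$ members of $G_{l+1}$ and give every member of $G_l$ the mean of their original durations. Serve nobody else in the class. The smallest gain in $G_l$ is at least every gain in $G_{l+1}$. By monotonicity and convexity of $c$, the cost of $G_l$, computed at its smallest gain, is at most the original cost of the picked users.

The number of served users falls by less than $3|G_e|$, because fewer than $2|G_e|$ of the $n'$ users come after $G_e$. Also $n'\geq m|G_e|/2$, since either $|G_e|=1$ or $m$ groups of half its size precede $G_e$. So at most $6n'/m$ users are lost. Over all classes the value falls by at most $6y'/m$.

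\emph{Levels.} Suppose that a served group has rounded price $y$ and value $v<y$ per user. If $v<y/m$, drop the group. Otherwise give it the pair with $j=\lfloor mv/y\rfloor$, which takes no more time. This loses at most $y'/m$ in total.

We have shown that $Z\geq V(\sigma')-9y'/m-\hat y/m^2$. The first group in the class of $\hat y$ is a single user that survived Step 2, so $Z\geq\hat y/m$. Hence $(1+1/m)Z\geq V(\sigma')-9y'/m$.

Each level of the tree loses at most a factor $1+1/(mH)$ in value and does not increase the time. The output therefore satisfies
\[
V(\sigma)\geq\Big(1-\frac1m\Big)Z\geq\Big(1-\frac2m\Big)\Big(V(\sigma')-\frac{9y'}m\Big)\geq V(\sigma')-\frac{11y'}m,
\]
where the last step uses $V(\sigma')\leq y'$. This proves \eqref{goal}.

\emph{Complexity.} There are $O(m\log(mN))$ classes, and bucketing finds them in $O(N+m\log(mN))$ operations. Step 4 needs no full sort. The ranks at which the group size doubles grow geometrically, so linear-time selection separates the different sizes in time linear in the class size. Recursive selection then splits each part into at most $m$ groups, using $O(\log m)$ operations per user.

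There are $D=O(m^2\log^2(mN))$ groups. Every nonzero value lies in $[\hat y/(m^3N),N\hat y]$, so every list has $O(m\log^2(mN))$ pairs. Steps 5--7 thus take $O(m^4\log^6(mN))$ operations. This is $O(N)$ if $m^5\leq N$, and $O(m^5)$ otherwise.
\end{proof}

\subsection{The Algorithm and Its Guarantees}
\label{Guarantees}
Algorithm \ref{Ruin} is the complete policy. For the operation count we take $s/L$ to be rational. Then $L$ and $s$ are multiples of some $u>0$, and $h$ is a step function with jumps in $u\mathbb Z\cup(B+u\mathbb Z)$. Its values solve two linear systems, each with at most $\lceil B/u\rceil$ unknowns. We tabulate $\Phi$ once, after which each weight $w(Q_i)$ costs $O(1)$ operations. The table depends only on $L$, $s$, $B$ and $\theta$.

\begin{algorithm}[ht]
\caption{Ruin-Weight Algorithm (slot $k$)}
\label{Ruin}
\begin{algorithmic}[1]
\STATE Compute the prices $x$ and $y_i$, and the weights $w(Q_i(k))$.
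\STATE Find $i^*$, its power and $\psi$ from \eqref{water}.
\STATE Run Algorithm \ref{Group} with $\eps=\eps_k$. Serve each selected RT user at power $(e^{L/\mu_i}-1)/\gamma_i(k)$, and give the rest of the slot to $i^*$.
\STATE Admit packets by \eqref{admit}, and apply \eqref{queue} and \eqref{VQ}.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{Main}
Suppose that problem \eqref{prob}--\eqref{pow} is feasible, and put
\[
\delta_K\triangleq\frac2K\sum_{k=1}^K\eps_k+\frac{\log\left(2N^2(K+1)^3\right)}{K\eps_K}.
\]
For any $B>0$ and $\theta\geq1$, Algorithm \ref{Ruin} keeps $Q_i(k)<B+L$. For every horizon $K$ it satisfies
\begin{align}
\frac1K\sum_{k=1}^K\sum_{i\in\sNNR}\E[d_i(k)]&\geq\left(1-\ell_\theta(B)\right)R_\theta^*-\frac{\NNR(B+L)+2L}{K},\label{m1}\\
\frac1K\sum_{k=1}^K\E[\one_i(k)]&\geq\lambda_iq_i-\delta_K,\qquad i\in\sNR,\label{m2}\\
\frac1K\sum_{k=1}^K\E[\pi(k)]&\leq\Pavg+\Pmax\delta_K.\label{m3}
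\end{align}
Given the table of $\Phi$, slot $k$ takes $O(N\log(1/\eps_k)+\eps_k^{-5})$ operations in the worst case.

In particular, if $\eps_k\to0$ and $\eps_k\geq1/(2\sqrt k)$, all constraints hold. With $\theta=1$, every feasible system has
\begin{equation}
\overline R\geq\left(1-\ell_1(B)\right)R^*\geq\left(1-\frac{L+s}{2B}\right)R^*.
\label{all}
\end{equation}
With $\theta>1$, every system of margin $\theta$ has
\begin{equation}
\overline R\geq\left(1-\ell_\theta(B)\right)R^*\geq\left(1-\theta^{1-B/(L+s)}\right)R^*.
\label{heavy}
\end{equation}
\end{thm}
\begin{proof}
The queue bound follows from \eqref{admit}. Theorem \ref{Solver} gives the operation count and shows that every action is $\eps_k$-optimal. We sum Lemma \ref{Drift} over $k\leq K$, using $\mathcal L(1)\leq L$ and $\sum_{k\geq2}k^{-2}<1$:
\begin{equation}
\E[\mathcal L(K+1)]+K\left(1-\ell_\theta(B)\right)R^*_\theta\leq2L+L\sum_{k=1}^K\sum_{i\in\sNNR}\E[r_i(k)].
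\label{sum}
\end{equation}
Since $\mathcal L\geq0$ and at most $\NNR(B+L)$ admitted bits remain undelivered, \eqref{m1} follows.

The right side of \eqref{sum} is at most $L(2+KN)$, so
\begin{equation}
\E[Y_i(K+1)]\leq2N(K+1).
\label{EY}
\end{equation}
Lemma \ref{Window} and Jensen's inequality now give
\[
\sum_{k=1}^K\E[g_i(k)]\leq\sum_{k=1}^K\eps_k+\frac{\log\left(2N^2(K+1)^3\right)}{\eps_K}.
\]
Substituting the definitions of $g_i$ proves \eqref{m2} and \eqref{m3}. The stated conditions on $\eps_k$ imply $\delta_K\to0$. Finally, \eqref{all} and \eqref{heavy} follow from \eqref{m1} and Lemmas \ref{Region} and \ref{Size}.
\end{proof}

Letting $B\to\infty$ with $\theta=1$ shows that $R^*=R^*_1$. To compare with \eqref{old}, take $s=T\Rmax$. Since $R^*\leq s$, the loss in \eqref{all} is at most
\[
\frac{s(L+s)}{2LB}\leq\frac{L^2+s^2}{LB}\leq\frac1{\NNR}\cdot\frac{C_1}{LB}
\]
packets per slot.

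The accuracies trade computation against the speed at which the constraints are met, and they do not affect \eqref{m1}. Given a nondecreasing unbounded $f\geq1$, the choice $\eps_k=\frac12\max\{f(k)^{-1/5},k^{-1/2}\}$ meets all constraints with $O(N\log N+f(k))$ operations in slot $k$. Here we used $N\log(1/\eps)\leq N\log N+1/\eps$. The choice $\eps_k=1/(2\sqrt k)$ costs more and gives $\delta_K=O(\log(2NK)/\sqrt K)$. A constant $\eps$ gives $O(N)$ operations in every slot, with $\delta_K\to2\eps$.

The bound \eqref{heavy} requires $\theta$ to be chosen in advance. The next theorem removes this need over any finite list of candidates, by the exponential-weights method \cite{CBL}. If the list contains $1$, one policy attains both \eqref{all} and \eqref{heavy}.

\begin{thm}
\label{Untuned}
Let $\Theta\subset[1,\infty)$ be finite, and let $\eps_k\to0$ with $\eps_k\geq1/(2\sqrt k)$. There is a randomized policy, using $O(|\Theta|(N\log(1/\eps_k)+\eps_k^{-5}))$ operations in slot $k$, that in every feasible system keeps $Q_i(k)<B+L$, meets all constraints, and achieves
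\[
\overline R\geq\max_{\theta\in\Theta}\left(1-\ell_\theta(B)\right)R^*_\theta.
\]
\end{thm}
\begin{proof}
For each $\theta\in\Theta$, simulate a copy of Algorithm \ref{Ruin}, with its own queues, on the observed gains and arrivals. Divide time into blocks, the $j$th of length $j^2$. The first $K$ slots meet $J=O(K^{1/3})$ blocks, and in the analysis we cut the last one at $K$.

Let $sG_\theta^j$ be the number of bits delivered by copy $\theta$ in the first $j$ blocks, and put $\eta_j=j^{-5/2}$. At the start of block $j$, select a copy with probability proportional to $\exp(\eta_jG_\theta^{j-1})$. Use its actions throughout the block. Admit a packet when the copy admits it and the real queue is below $B$.

The copies do not depend on these selections. The function $F_j(\eta)=\eta^{-1}\log\big(|\Theta|^{-1}\sum_\theta e^{\eta G_\theta^j}\big)$ is nondecreasing in $\eta$. By Hoeffding's lemma, the increment of $G$ for the copy selected in block $j$ has mean at least $F_j(\eta_j)-F_{j-1}(\eta_j)-\eta_jj^4/8$ over the selection. Since $\eta_j$ decreases and $F_0=0$, these bounds sum to at least
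\[
F_J(\eta_J)-\frac18\sum_{j\leq J}j^{3/2}\geq\max_\theta G_\theta^J-J^{5/2}\left(1+\log|\Theta|\right).
\]
The error is $o(K)$.

Next compare a real queue with that of the selected copy during one block, measuring both just after admission. While the real queue is longer, it delivers at least as much. Once it is no longer than the copy's, it stays so and admits the same packets. From then on the copy's excess deliveries equal the decrease in the difference of the two queues, which is at most $B+L$. The total shortfall is thus at most $J\NNR(B+L)=o(K)$. Together with \eqref{m1}, this proves the throughput bound.

Finally, apply Lemma \ref{Window} to the selected copy in each block, and bound its logarithmic term by the sum of these terms over all copies. By \eqref{EY}, the real system has
\[
\sum_{k\leq K}\E[g_i(k)]\leq\sum_{k\leq K}\eps_k+\frac{J|\Theta|\log\left(2N^2(K+1)^3\right)}{\eps_K}=o(K).
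\]
This gives \eqref{qos} and \eqref{pow}.
\end{proof}

\section{Converse and Numerical Results}
\label{Results}
We first show that $\ell_\theta(B)$ is the right loss. The proof uses the equality case of \eqref{key}.

\begin{thm}
\label{Converse}
Fix $L,s,B>0$, $\theta\geq1$ and $\eta>0$. There is a feasible system with continuous fading, $T\Rmax=s$, margin $\theta$ and $R^*>0$ in which every policy that keeps its queues at most $B$ has
\[
\overline R\leq\left(1-\ell_\theta(B)+\eta\right)R^*.
\]
This holds even if the policy knows the statistics and has unlimited computing power.
\end{thm}
\begin{proof}
Take one NRT user, no RT users and $\Pavg=\Pmax$. Let $\rho>0$ be small and put $\zeta=\rho^2s$. Let $\xi(k)$ be Bernoulli with mean $\rho$. Choose the fading law so that $T\log(1+\Pmax\gamma(k))$ is uniform on $[s-\zeta,s]$ if $\xi(k)=1$, and uniform on $[0,\zeta]$ otherwise. Its mean $\bar b$ satisfies $|\bar b-\rho s|\leq\zeta$. Let the arrivals be independent of the gains, with $\lambda L=\theta\bar b$. Then $\Lambda=[0,\bar b]$, so $R^*_\theta=R_1^*=R^*=\bar b$.

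Consider a slot that starts with $Q(k)=z\in[0,B]$. Any policy has $r\leq a$ and $b\leq s\xi+\zeta$. Since $\Phi$ is nondecreasing and $1$-Lipschitz,
\begin{align*}
Lr-\Phi(Q(k+1))+\Phi(z)&\leq La-\Phi(z+La-s\xi)+\Phi(z)+\zeta\\
&\leq aLA(z)+\xi s\,w(z)+a\xi L+\zeta.
\end{align*}
The second inequality is an equality unless $a=\xi=1$, in which case it follows from $\Phi(z+L-s)\geq\Phi(z-s)$ and $A\geq0$. The conditional mean of the last line is at most
\[
\bar b\left(\theta A(z)+w(z)\right)+\theta\bar b\rho+2\zeta=\bar b\left(1-\ell_\theta(B)\right)+\theta\bar b\rho+2\zeta.
\]
On averaging over slots, the bounded terms in $\Phi$ telescope. So the same expression bounds the admitted rate, and hence $\overline R$. Since $\zeta/\bar b\leq\rho/(1-\rho)$, a small enough $\rho$ proves the claim.
\end{proof}

By Theorems \ref{Main} and \ref{Converse}, the best fraction of $R^*$ that can be guaranteed for all systems of margin $\theta$, with buffers of $B+L$ bits, lies between $1-\ell_\theta(B)$ and $1-\ell_\theta(B+L)$. By \eqref{l1}, the best worst-case relative loss over all feasible systems is therefore asymptotic to $(L+s)/(2B)$ as $B\to\infty$. In particular, feasibility alone permits no uniform decay faster than $1/B$.

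We next explain why our operation count depends on $k$. Call a scheduler \emph{polynomially bounded} if, in every slot, a fixed digital program computes $\sS(k)$ from the current arrival bits with time and memory bounded by a polynomial in $N$. The contents of its memory at the start of the slot may depend in any way on the statistics, the past, the current gains and coin tosses.

\begin{thm}
\label{Hard}
Unless ${\rm NP}\subseteq{\rm P/poly}$, every polynomially bounded scheduler violates \eqref{qos} in some feasible system with independent continuous fading, $L=\Pmax=\Pavg=1$, $\gmax=2$ and $T\leq N$.
\end{thm}
\begin{proof}
We use the NP-complete problem of deciding whether a given family of triples contains a partition of $\{1,\dots,u\}$, where $3$ divides $u$ \cite{GJ}. Create one RT user for each of the $n=\binom u3$ possible triples $e$, and one NRT user with no arrivals. Put
\[
M=(n+1)^u,\qquad v_e=M+\sum_{j\in e}(n+1)^{j-1},\qquad C=\frac u3M+\sum_{j=1}^u(n+1)^{j-1}.
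\]
Write $v(\sS)=\sum_{e\in\sS}v_e$. No carries occur in the lowest $u$ digits in base $n+1$, so $v(\sS)=C$ exactly when $\sS$ is a partition.

Let $T=(C+\frac12)/M$. Choose independent gains so that the least duration $1/\log(1+\gamma_e)$ is uniform on $[v_e/M,(v_e+\frac1{2n})/M]\subset[1,2]$. Then a set $\sS$ fits in a slot exactly when $v(\sS)\leq C$. Let the RT arrivals be independent fair bits, independent of the gains.

For each arrival pattern $a$, fix a set $\sS^*(a)$ of users with packets that maximizes $v(\sS)$ subject to $v(\sS)\leq C$. Put $q_e=2\Pr\{e\in\sS^*(a)\}$. Serving $\sS^*(a(k))$ in every slot shows that this system is feasible.

Suppose that the scheduler satisfies \eqref{qos}. Multiplying these constraints by $v_e$ and adding them shows that the nonnegative integers $\Delta_k=v(\sS^*(a(k)))-v(\sS(k))$ satisfy $K^{-1}\sum_{k\leq K}\E[\Delta_k]\to0$. So $\E[\Delta_k]<2^{-n}$ for some $k$, and this remains true conditionally on some memory contents of positive probability.

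The pattern $a(k)$ is uniform on $2^n$ values and independent of the memory. With those contents, $\Delta_k$ must therefore vanish for every pattern. Hard-wiring the contents gives a circuit of size polynomial in $u$. It takes a family of triples as its arrival pattern and decides the partition problem by testing whether $v(\sS(k))=C$. If this happens for every $u$, then ${\rm NP}\subseteq{\rm P/poly}$.
\end{proof}

Finally, we evaluate the bounds at the parameter values of \cite{ET}: $L=1$, $B=100$, $T=5$, $\Pavg=10$ and $\Pmax=20$, taking $\gmax=1$. A slot carries at most $5\log21<15.3$ packets. The bound \eqref{old} exceeds $16.6$ packets per slot once $\NNR\geq5$, and then guarantees nothing. With $s=16$, inequality \eqref{all} guarantees $91.5\%$ of the optimum in every feasible system, for any number of users. For margin $\theta=2$, Lemma \ref{Size} applies with $\kappa=0.074$ and bounds the loss by $2e^{-7.4}<0.13\%$.

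\section{Conclusions}
\label{Conclusion}
For a downlink with RT and NRT users, i.i.d.\ slots and bounded gains, we identified the best worst-case throughput guarantee at every buffer size, up to one packet of buffer space. The loss is a ruin probability that does not depend on the number of users. It is asymptotic to $(L+s)/(2B)$ in general, and exponentially small in heavy traffic with a fixed margin. The Ruin-Weight algorithm attains it with a worst-case operation count that is close to linear in the number of users, plus a term that may grow arbitrarily slowly with time. Both converse results concern the worst case. A particular fading law may allow a smaller loss, or a bounded running time.

\end{document}
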